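\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exactly Minimax Robust Likelihood Ratio Tests for KL-Divergence Neighborhoods: A Sharp Tail Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two KL-divergence neighborhoods, G\"ul derived a likelihood ratio test that is minimax robust in the sense of the error exponent. This paper determines when a likelihood ratio test is minimax robust exactly, for a fixed number $n$ of i.i.d. observations. Under a mild non-lattice type assumption, the answer depends on the two tail indices of the nominal log-likelihood ratio. If both exceed explicit critical values, then for every sufficiently large $n$ the error probability has a saddle point, formed by a unique least favorable pair and its likelihood ratio test. These pairs converge to G\"ul's solution. If one index is below its critical value, then for infinitely many $n$ there is no saddle point, and the likelihood ratio test of the hardest pair is exponentially worse than the minimax test. The first case includes bounded log-likelihood ratios and, for small radii, Gaussian mean shifts. The second includes Gaussian distributions with unequal variances.
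\end{abstract}

\begin{IEEEkeywords}
Robust detection, saddle point, least favorable distributions, KL-divergence, finite sample size.
\end{IEEEkeywords}

\section{Introduction}
A robust detector must perform well for every distribution in a neighborhood of each nominal model. The most useful solution of this problem is a saddle point: a pair of least favorable distributions (LFDs) whose likelihood ratio test has its largest error probability at that same pair. The composite problem then reduces to a simple one without any loss.

For neighborhoods defined by the Kullback--Leibler (KL) divergence, such a reduction is known for one observation and, at the level of error exponents, for infinitely many. This paper treats large finite sample sizes.

\subsection{Related Work}
Huber \cite{huber} and Huber and Strassen \cite{hs} found classes for which one pair is least favorable for all sample sizes and thresholds. KL-divergence neighborhoods, used for robust detection by Dabak and Johnson \cite{dabak}, do not have this property. Their single-sample problem was solved by Levy \cite{levy} and by G\"ul and Zoubir \cite{gz}. Fau\ss, Zoubir and Poor describe the fixed-sample problem for divergence balls as typically intractable \cite{fzp1}, and point out that its solution depends on the sample size and the threshold \cite{fzp2}.

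The closest work is that of G\"ul \cite{gul}. His Theorem~IV.1 gives, in parametric form, the pair that solves a minimax problem for the $u$-affinity. The associated test has the best worst-case error exponent. Related bounds and exponents for general convex classes appear in \cite{gjn,bhlp,msw}. G\"ul later showed that a pair which is least favorable for all sample sizes and thresholds must solve the asymptotic problem \cite{gul2}, and that the converse fails \cite{gul3}. On finite alphabets, Vera-Sig\"uenza and Esposito \cite{ve} found the optimal miss probability under an exponentially small false alarm constraint up to constant factors. They obtained exact least favorability under a stochastic ordering hypothesis.

\subsection{Motivation}
\begin{enumerate}
\item Optimality of the exponent does not imply that a test solves the minimax problem at any sample size.
\item The error probability is a polynomial of degree $n$ in the unknown distributions and need not be concave. Minimax theorems therefore lead only to mixtures of product distributions. Whether a single pair suffices is a separate question.
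\end{enumerate}

\subsection{Summary of the paper and its contributions}
Two tail indices $\beta_0,\beta_1\in[1,\infty]$ are attached to the nominal distributions, and two critical values $\beta_0^*,\beta_1^*\in(1,\infty)$ are computed from the solution of \cite{gul}.
\begin{enumerate}
\item If $\beta_0>\beta_0^*$ and $\beta_1>\beta_1^*$, the optimality statement of \cite{gul} is strengthened to an exact saddle point for every large $n$, with LFDs that depend on $n$. They are unique and satisfy a finite-sample version of G\"ul's equations (see Theorem~\ref{thm:yes}). No stochastic ordering is assumed.
\item The critical values are sharp. If $\beta_j<\beta_j^*$ for some $j$, this conclusion is false, and the test of the hardest pair loses an exponential factor (see Theorem~\ref{thm:no}).
\item Both cases occur among the nominal distributions used in \cite{gul} (see Section~\ref{sec:ex}).
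\end{enumerate}
The proofs use Danskin's differentiation argument \cite{danskin} and the combination of exponential tilting and Fourier analysis familiar from Bahadur and Rao \cite{br}.

\subsection{Outline of the paper}
Section~\ref{sec:def} defines the problem and the critical values. Section~\ref{sec:eq} derives the equations satisfied by a hardest pair. Section~\ref{sec:main} contains the two main theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\subsection{Notations}
Distributions are written in upper case and their densities in lower case. For a measure $G$, the symbol $G[h]$ stands for $\int h\,dG$, and $G[h;\Gamma]$ is the integral over the set $\Gamma$. The $n$-fold product is $G^n$, and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Exact Minimax Robustness}\label{sec:def}
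Let $F_0$ and $F_1$ be mutually absolutely continuous distributions on $\Omega$. Densities refer to $\mu=(F_0+F_1)/2$, and $L=\log(f_1/f_0)$. The uncertainty classes
\[
\cG_j=\{G:\KL(G,F_j)\le\epsilon_j\},\qquad \epsilon_j>0,\quad j\in\{0,1\},
\]
are assumed to be disjoint. Their densities are uniformly integrable, because $G[\Gamma]\log(1/F_j[\Gamma])\le\epsilon_j+\log2$. Being convex and closed, the classes are weakly compact in $L^1(\mu)$.

Fix priors $\pi_0,\pi_1>0$. A test is a measurable map $\delta:\Omega^n\to[0,1]$, and its error probability for i.i.d. observations $Y_1,\dots,Y_n$ is
\[
P_E(\delta,G_0,G_1)=\pi_0G_0^n[\delta]+\pi_1G_1^n[1-\delta].
\]
Put
\[
R_n=\min_\delta\sup_{\cG_0\times\cG_1}P_E,\qquad B_n=\sup_{\cG_0\times\cG_1}\min_\delta P_E\le R_n .
\]
A test attaining $R_n$ is called minimax. One exists because the set of tests is weak$^*$ compact and $\sup P_E$ is lower semicontinuous.

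\begin{defn}
A pair attaining $B_n$ is a \emph{hardest pair}. A \emph{likelihood ratio test} (LRT) of a pair is a Bayes test for it, with any randomization on ties. An LRT of a hardest pair is \emph{exactly minimax robust} if its worst-case error probability equals $B_n$.
\end{defn}

\subsection{The Asymptotic Solution}
Let $D_u(G_0,G_1)=\int g_1^ug_0^{1-u}d\mu$ be the $u$-affinity. The following observation is used repeatedly. Suppose that $H\ge0$, $G[H]=1$ and $\log(g/f_j)=\epsilon_j+b(H-1)$ with $b>0$. Then $\KL(G',F_j)=\KL(G',G)+G'[\log(g/f_j)]$ gives
\begin{equation}\label{eq:pyth}
\KL(G',G)\le b\,(1-G'[H])\qquad\text{for all }G'\in\cG_j .
\end{equation}
The next statement is \cite[Theorem IV.1]{gul} in the form needed here. A proof is included in Appendix~\ref{app:asym} for completeness.

\begin{thm}\label{thm:asym}
There are $\hat u\in(0,1)$, $\hat b_0,\hat b_1>0$ and $\hat G_j\in\cG_j$ with positive densities such that $\hat u$ minimizes $D_u(\hat G_0,\hat G_1)$, the minimum $\rho=e^{-E}$ is less than one, and
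\begin{equation}\label{eq:asym}
\log\frac{\hat g_j}{f_j}=\epsilon_j+\hat b_j(\hat H_j-1),\qquad \hat H_j=\frac{e^{(\hat u-j)\hat X}}{\rho},\qquad\hat X=\log\frac{\hat g_1}{\hat g_0}.
\end{equation}
Moreover, every pair in $\cG_0\times\cG_1$ satisfies
\begin{equation}\label{eq:stab}
\frac{D_{\hat u}(G_0,G_1)}{\rho}\le1-\frac{1-\hat u}{\hat b_0}\KL(G_0,\hat G_0)-\frac{\hat u}{\hat b_1}\KL(G_1,\hat G_1).
\end{equation}
\end{thm}

By \eqref{eq:pyth}, $G[\hat H_j]\le1$ on $\cG_j$. Markov's inequality for the test $\one\{\sum_i\hat X(Y_i)\ge0\}$ and Chernoff's theorem \cite{chernoff} for $(\hat G_0,\hat G_1)$ thus give
\begin{equation}\label{eq:exp}
\rho^{\,n+o(n)}\le B_n\le R_n\le\rho^n .
\end{equation}
Throughout the rest of the paper, one of the following conditions is assumed.
\begin{itemize}
\item[(R1)] The distribution of $L$ under $\mu$ has a nonzero absolutely continuous component.
\item[(R2)] $\Omega$ is finite, $\mu$ has full support, and the values of $\hat X$ do not lie in an arithmetic progression.
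\end{itemize}

\subsection{Critical Tail Indices}
Quantities are defined for $j=0$. Those for $j=1$ are obtained by interchanging the hypotheses, which replaces $(L,\hat X,\hat u)$ by $(-L,-\hat X,1-\hat u)$. The \emph{tail index} is
\[
\beta_0=\liminf_{z\to\infty}\frac{\log\log(1/F_0[L>z])}{\log z},
\]
and $\bar\beta_0$ is the corresponding $\limsup$. Both are infinite if $L$ is bounded above. Both are at least one, since $F_0[L>z]\le e^{-z}$.

For $G\in\cG_0$ and $\xi\ge0$ let
\begin{equation}\label{eq:aG}
a_G(\xi)=E+\inf_{\theta\ge0}\big(\theta\xi+\log G[e^{\theta\hat X}]\big).
\end{equation}
Cram\'er's theorem, which holds on the real line without moment assumptions \cite{cp}, states that
\begin{equation}\label{eq:cramer}
\lim_{k\to\infty}\frac1k\log G^k\Big[\sum_{i=1}^k\hat X(Y_i)\ge-k\xi\Big]=a_G(\xi)-E .
\end{equation}
The \emph{critical value} is
\begin{equation}\label{eq:crit}
\beta_0^*=\sup_{\xi>0}\frac{A^*(\xi)}{A(\xi)},\qquad\text{where}\quad A=a_{\hat G_0},\quad A^*=\sup_{G\in\cG_0}a_G .
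\end{equation}
Thus $A(\xi)$ is the loss of false alarm exponent under $\hat G_0$ when the threshold is lowered by $\xi$, and $A^*(\xi)$ is the loss when the distribution may be chosen again.

\begin{prop}\label{prop:A}
\begin{enumerate}
\item[(a)] $A$ is continuous, concave and nondecreasing, with $A(0)=0$ and $A'(0+)=\hat u$. Moreover, $A\le A^*\le\min\{\hat u\xi,E\}$.
\item[(b)] For $\xi>0$, neither $A$ nor $A^*$ changes if $\theta$ is restricted to $[0,\hat u]$ in \eqref{eq:aG}.
\item[(c)] $1<\beta_0^*<\infty$.
\item[(d)] For fixed nominal distributions, $\beta_0^*\to1$ as $\epsilon_0,\epsilon_1\to0$.
\end{enumerate}
\end{prop}
The proof is given in Appendix~\ref{app:A}.

\section{Derivation of the Finite-Sample Minimax Equations}\label{sec:eq}
No tail condition is used in this section.

\subsection{Hardest Pairs}
A test is called symmetric if it is invariant under permutations of the observations.

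\begin{prop}\label{prop:hard}
For every $n$ a hardest pair exists. Each hardest pair $(G_0,G_1)$ has a symmetric LRT $\delta$ such that $G_j$ maximizes $G[h_j]$ over $G\in\cG_j$, where
\[
h_0(y)=G_0^{n-1}[\delta(y,\cdot)],\qquad h_1(y)=G_1^{n-1}[1-\delta(y,\cdot)].
\]
Along any sequence of hardest pairs, $\KL(G_j,\hat G_j)\to0$ as $n\to\infty$.
\end{prop}
\begin{IEEEproof}
If densities converge weakly, their $n$-fold products converge on rectangles and are uniformly integrable, so they converge weakly. Hence $\min_\delta P_E$ is weakly sequentially upper semicontinuous and attains its maximum. A hardest pair satisfies $B_n\le D_{\hat u}(G_0,G_1)^n$, so \eqref{eq:exp} and \eqref{eq:stab} give the convergence.

Fix $n$ and another pair $G'=(G_0',G_1')$, and let $G_{j,s}=(1-s)G_j+sG_j'$. Uniformly over symmetric tests,
\[
P_E(\delta,G_{0,s},G_{1,s})=P_E(\delta,G_0,G_1)+ns\Psi(\delta,G')+O(s^2),\qquad
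\Psi(\delta,G')=\sum_j\pi_j(G_j'-G_j)[h_j].
\]
Let $\delta_s$ be a symmetric LRT of $(G_{0,s},G_{1,s})$. Then $P_E(\delta_s,G_{0,s},G_{1,s})\le B_n\le P_E(\delta_s,G_0,G_1)$. It follows that $\Psi(\delta_s,G')\le O(s)$ and $P_E(\delta_s,G_0,G_1)\to B_n$ as $s\to0$. A weak$^*$ cluster point is therefore a symmetric LRT of $(G_0,G_1)$ with $\Psi\le0$.

These LRTs form a convex weak$^*$ compact set, and $\Psi$ is affine and continuous in each argument. By Sion's minimax theorem \cite{sion}, one of them has $\Psi\le0$ for all $G'$. Varying one component of $G'$ at a time finishes the proof.
\end{IEEEproof}

From now on, $(G_0,G_1,\delta)$ is an arbitrary sequence of such triples. Its dependence on $n$ is suppressed, and $n$ is large. Put
\[
X=\log\frac{g_1}{g_0}+\frac1n\log\frac{\pi_1}{\pi_0},\qquad S_k=\sum_{i=1}^kX(Y_i),\qquad P_F=G_0^n[\delta].
\]
By Pinsker's inequality $G_j\to\hat G_j$ in total variation, so $X\to\hat X$ in $\mu$-measure. In particular, $G_0[X>0]\ge c$ and $G_1[X<0]\ge c$. Hence $G_j[h_j]>0$, and $H_j=h_j/G_j[h_j]$ is well defined. The value $H_0(y)$ is the factor by which the false alarm probability changes when $Y_1=y$ is given.

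\begin{prop}\label{prop:kkt}
For large $n$ there are $b_0,b_1>0$ such that
\begin{equation}\label{eq:kkt}
g_j=\exp\big[\epsilon_j+b_j(H_j-1)\big]f_j,\qquad j\in\{0,1\}.
\end{equation}
Furthermore, $X=\Phi_n(L)$ for a nondecreasing $1$-Lipschitz function $\Phi_n$ on $\mathbb R$.
\end{prop}
\begin{IEEEproof}
Since $F_0$ is strictly feasible, there is a multiplier $\lambda\ge0$ such that $G_0$ maximizes $G[h_0]-\lambda\KL(G,F_0)$ over all $G$ of finite divergence, and the constraint is active if $\lambda>0$ \cite[Sec.~8.3]{lue}.

If $\lambda=0$, then $h_0$ is $G_0$-a.s. constant, hence equal to $P_F$. As $X_+$ is $G_0$-integrable,
\[
0\le G_0^n[\delta S_n]=nG_0[h_0X]=nP_F\big(-\KL(G_0,G_1)+O(1/n)\big).
\]
This is impossible for large $n$. So $\lambda>0$, and the Gibbs variational principle gives $g_0\propto e^{h_0/\lambda}f_0$. The active constraint and $G_0[H_0]=1$ fix the constant in \eqref{eq:kkt}. The case $j=1$ is symmetric.

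The densities are now known to be positive. Choose a symmetric version of $\delta$ with $\one\{S_n>0\}\le\delta\le\one\{S_n\ge0\}$ everywhere, and discard the null set on which \eqref{eq:kkt} fails. Then
\begin{equation}\label{eq:L}
L=X+b_0(H_0-1)-b_1(H_1-1)+\epsilon_0-\epsilon_1-\tfrac1n\log(\pi_1/\pi_0).
\end{equation}
If $X(y)<X(y')$, then $\delta(y,\cdot)\le\delta(y',\cdot)$, and therefore
\begin{equation}\label{eq:mono}
H_0(y)\le H_0(y'),\qquad H_1(y)\ge H_1(y').
\end{equation}
By \eqref{eq:L}, $X(y')-X(y)\le L(y')-L(y)$. This defines $\Phi_n$ on the range of $L$, and it extends to $\mathbb R$ by continuity and linear interpolation.
\end{IEEEproof}

\subsection{A Local Limit Lemma}
For a signed measure $\nu$, write $\|\nu\|=\int(1+|X|)^3d|\nu|$. The following lemma is proved in Appendix~\ref{app:llt}. Its last inequality takes the place of concavity.

\begin{lem}\label{lem:llt}
Let probability measures $P_n$ converge in total variation to a measure $P$ equivalent to $\mu$, with $P_n[|X|^3]\le C$. Let $\sigma^2$ be the variance of $\hat X$ under $P$, and let $\theta_n\to\theta>0$. Let $W$ be symmetric with
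\[
e^{-\theta_nS_n}\one\{S_n>0\}\le W\le e^{-\theta_nS_n}\one\{S_n\ge0\}.
\]
For signed measures $\nu_n$ with $\nu_n[\Omega]=0$ and $\|\nu_n\|\le1$, put
\[
T_k=n^{(k+1)/2}\,(\nu_n^k\otimes P_n^{n-k})[W],\qquad k=0,1,2,\qquad\tau=\frac1{\theta\sigma\sqrt{2\pi}} .
\]
Then $\limsup T_0\le\tau$. If in addition $\sqrt n\,P_n[X]\to0$, then
\[
T_0\to\tau,\qquad T_1\to0,\qquad\limsup T_2\le0 .
\]
The same holds with $n-1$ observations, and with $X$ shifted by a bounded sequence of constants.
\end{lem}
Since the sequence $\nu_n$ is arbitrary, the conclusions are uniform in $\nu_n$.

Let $\rho_n(\theta)=G_0[e^{\theta X}]$ and $Q_\theta=e^{\theta X}G_0/\rho_n(\theta)$. The convex functions $\log\rho_n$ converge on $[0,1]$ to $\Lambda(\theta)=\log\hat G_0[e^{\theta\hat X}]$, and their derivatives converge on $(0,1)$. Their minimizers $u=u_n$ thus tend to $\hat u$. If $\theta_n\to\theta\in(0,1)$, then $Q_{\theta_n}$ satisfies the assumptions on $P_n$, by Scheff\'e's lemma and because $\rho_n$ is bounded on $[0,1]$.

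Put $Q=Q_u$, $W=\delta e^{-uS_n}$ and $Z=Q^n[W]$. Since $Q[X]=0$, Lemma~\ref{lem:llt} and a change of measure give
\begin{equation}\label{eq:tilt}
\sqrt nZ\to\tau>0,\qquad P_F=\rho_n(u)^nZ=e^{-nE+o(n)},\qquad
H_0(y)=\frac{e^{uX(y)}}{\rho_n(u)}\cdot\frac{Q^{n-1}[W(y,\cdot)]}{Z}.
\end{equation}

\subsection{Growth of the Robust Likelihood Ratio Function}
A lower bound for triangular arrays is needed first. If $P_n\to G\in\cG_0$ in total variation and $0<\xi'<\xi$, then
\begin{equation}\label{eq:ld}
\liminf_{n\to\infty}\frac1n\log P_n^{n-1}[S_{n-1}>-\xi n]\ge a_G(\xi')-E .
\end{equation}
To see this, take $\xi''\in(\xi',\xi)$ and a block length $k$. By convergence in distribution, $\liminf_nP_n^k[S_k>-k\xi'']\ge G^k[\sum_i\hat X(Y_i)\ge-k\xi']$. Require the event on the left in each of the $\lfloor(n-1)/k\rfloor$ blocks. The fewer than $k$ remaining terms are bounded below with probability at least $c$. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq:cramer} gives \eqref{eq:ld}.

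\begin{prop}\label{prop:growth}
\begin{enumerate}
\item[(a)] $H_j\to\hat H_j$ in $\mu$-measure and $b_j\to\hat b_j$.
\item[(b)] $|L-X-b_0H_0|\le C$ on $\{X\ge0\}$, $L\le C$ on $\{X<0\}$, and $g_0\le C(f_0+f_1)$.
\item[(c)] For each $\gamma\in(0,\hat u)$ there is $\eta>0$ such that $H_0\ge ce^{(\hat u-\gamma)X}$ on $\{0\le X\le\eta n\}$.
\item[(d)] For each $\xi>0$, $H_0\ge e^{nA(\xi)-o(n)}$ on $\{X\ge\xi n\}$, and $H_0\le e^{nA(\xi)+o(n)}$ on $\{X\le\xi n\}$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
(a) Apply $T_1\to0$ to the point mass at $y$ minus $Q$. The last ratio in \eqref{eq:tilt} then tends to one, uniformly where $|X|$ is bounded. Hence $H_0\to\hat H_0$. By \eqref{eq:kkt} and \eqref{eq:asym}, $b_0(H_0-1)\to\hat b_0(\hat H_0-1)$ in measure. Since $\hat H_0$ is not constant, $b_0\to\hat b_0$. The case $j=1$ is symmetric.

(b) By \eqref{eq:mono} and $G_j[H_j]=1$, one has $H_0\le1/G_0[X\ge0]\le C$ on $\{X<0\}$ and $H_1\le1/G_1[X<0]\le C$ on $\{X\ge0\}$. The first two claims follow from \eqref{eq:L}. By \eqref{eq:kkt}, $g_0\le Cf_0$ on $\{X<0\}$ and $g_0\le Cg_1\le Cf_1$ on $\{X\ge0\}$.

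(c) Take $\eta=|\Lambda'(\hat u-\gamma)|/2$ and let $x=X(y)\in[0,\eta n]$. For large $n$ there is $\theta\in[\hat u-\gamma,u]$ with $Q_\theta[X]=-x/(n-1)$. With $S'=S_{n-1}+x$,
\[
h_0(y)\ge G_0^{n-1}[S'>0]=\rho_n(\theta)^{n-1}e^{\theta x}\,Q_\theta^{n-1}[e^{-\theta S'};S'>0].
\]
The last factor is at least $c/\sqrt n$, uniformly in $x$. Otherwise Lemma~\ref{lem:llt}, applied to $X+x/(n-1)$, would fail along a subsequence on which $\theta$ converges. Now divide by $P_F$ and use $\rho_n(\theta)\ge\rho_n(u)$.

(d) On $\{X\ge\xi n\}$ one has $h_0\ge G_0^{n-1}[S_{n-1}>-\xi n]$. Apply \eqref{eq:ld} and let $\xi'\uparrow\xi$. On $\{X\le\xi n\}$, Markov's inequality gives $h_0\le e^{\theta\xi n}\rho_n(\theta)^{n-1}$ for all $\theta\in[0,\hat u]$. In both cases divide by $P_F=e^{-nE+o(n)}$.
\end{IEEEproof}

\section{Derivation of Exactly Minimax Robust Tests}\label{sec:main}
\subsection{Tail Indices Above the Critical Values}
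\begin{thm}\label{thm:yes}
Assume (R1) or (R2), and let $\beta_0>\beta_0^*$ and $\beta_1>\beta_1^*$. Then there is $n_0$ such that, for every $n\ge n_0$, the hardest pair $(G_0,G_1)$ is unique and has an LRT $\delta$ with
\begin{equation}\label{eq:saddle}
P_E(\delta,G_0',G_1')<P_E(\delta,G_0,G_1)\le P_E(\delta',G_0,G_1)
\end{equation}
for every other pair $(G_0',G_1')\in\cG_0\times\cG_1$ and every test $\delta'$. In particular,
\[
R_n=B_n\qquad\text{for all }n\ge n_0,
\]
and every minimax test is an LRT of this pair. The least favorable densities satisfy \eqref{eq:kkt}. As $n\to\infty$, $\KL(G_j,\hat G_j)\to0$, $b_j\to\hat b_j$, and $H_j\to\hat H_j$ in measure.
\end{thm}
\begin{IEEEproof}
It suffices to show that, for all large $n$,
\begin{equation}\label{eq:goal}
(G')^n[\delta]<P_F\qquad\text{for every }G'\in\cG_0\setminus\{G_0\}.
\end{equation}
Indeed, \eqref{eq:goal} and its counterpart for $j=1$ give \eqref{eq:saddle}. Every other pair then has Bayes error below $B_n$, and every minimax test has error at most $B_n$ at $(G_0,G_1)$. The remaining claims were proved in Section~\ref{sec:eq}.

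\emph{Step 1: Consequences of the tail condition.}
Fix $\beta\in(\beta_0^*,\beta_0)$. Since $\beta>1$,
\begin{equation}\label{eq:mom}
F_0[\exp(L_+^\beta+pL_+)]<\infty\quad\text{for all }p\ge0,\qquad
G'[L_+^\beta]\le\epsilon_0+\log F_0[\exp(L_+^\beta)]\le C
\end{equation}
for all $G'\in\cG_0$. The second bound is the Gibbs variational inequality.

Choose $\gamma>0$ with $v:=\beta(\hat u-\gamma)>\hat u$, take $\eta$ from Proposition~\ref{prop:growth}(c), and let $U=\{X>\eta n\}$. Parts (b) and (c) of that proposition give
\begin{equation}\label{eq:offU}
e^{vX}\le C(1+L_+^\beta)\quad\text{on }U^c .
\end{equation}
The function $A$ is bounded, continuous and monotone. Applying part (d) at finitely many values of $\xi$ therefore shows that $L\ge e^{nA(X/n)-o(n)}$ uniformly on $U$. With $\kappa=(\beta-\beta_0^*)A(\eta)/3>0$, it follows that
\begin{equation}\label{eq:onU}
e^{n\beta_0^*A(X/n)}\le e^{-2\kappa n}L_+^\beta\quad\text{on }U .
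\end{equation}

\emph{Step 2: Decomposition of a competitor.}
Let $G'\in\cG_0\setminus\{G_0\}$ and $d=\KL(G',G_0)$. By \eqref{eq:pyth}, $0<d\le b_0\le C$. All estimates below are uniform in $G'$. Put
\[
N=\exp(2+L_+^\beta),\qquad V=\{g'>Ng_0\},\qquad K=\one_{U\cap V}(G'-G_0),\qquad G''=G'-K .
\]
Both $K$ and $G''$ are nonnegative measures. The function $g'\log(g'/g_0)-g'+g_0$ has integral $d$. It is at least $(\sqrt{g'}-\sqrt{g_0})^2$ everywhere, and at least $(1+L_+^\beta)g'$ on $V$. Hence
\begin{equation}\label{eq:K}
K[L_+^\beta]\le G'[1+L_+^\beta;V]\le d .
\end{equation}
On $V^c$ one has $|g'-g_0|\le2\sqrt{Ng_0}\,|\sqrt{g'}-\sqrt{g_0}|$. Proposition~\ref{prop:growth}(b) gives $X\le L_+ +C$ and $g_0\le Ce^{L_+}f_0$, so $G_0[(1+e^{vX})^2N]\le C$ by \eqref{eq:mom}. Using the Cauchy--Schwarz inequality on $V^c$, and \eqref{eq:offU} and \eqref{eq:K} on $V\setminus U$, yields
\begin{equation}\label{eq:norm}
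\int(1+e^{vX})\,d|G''-G_0|\le C(\sqrt d+d)\le C\sqrt d .
\end{equation}
Finally, $G''\le G'$ and \eqref{eq:pyth} give
\begin{equation}\label{eq:ell}
\ell:=(G''-G_0)[H_0]\le-d/b_0 .
\end{equation}

\emph{Step 3: The contribution of $K$.}
The claim is that
\begin{equation}\label{eq:spike}
(G')^n[\delta]-(G'')^n[\delta]\le n\,(K\otimes(G')^{n-1})[S_n\ge0]\le d\,e^{-\kappa n}P_F .
\end{equation}
The first inequality follows by telescoping. For the second, let $M(\theta)=G'[e^{\theta X};U^c]$. By \eqref{eq:offU} and \eqref{eq:mom}, $M(v)\le C$. Uniform integrability of $\cG_0$ shows that $X-\hat X\to0$ in $G'$-probability and that $\hat X$ is tight under $G'$, both uniformly in $G'$. Since $v>\hat u$, H\"older's inequality gives, uniformly in $\theta\in[0,\hat u]$,
\[
M(\theta)\le(1+o(1))\,G'[e^{\theta\hat X}],\qquad G'[e^{\theta\hat X}]\ge c .
\]

Fix the $k\ge1$ observations that lie in $U$. Write their values of $X$ as $n\xi_1,\dots,n\xi_k$, and put $\xi=\sum_i\xi_i$. The probability under $G'$ that all the others lie in $U^c$ and that $S_n\ge0$ is at most
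\[
\inf_{\theta\in[0,\hat u]}e^{n\theta\xi}M(\theta)^{n-k}\le C^ke^{n(A^*(\xi)-E)+o(n)}\le C^ke^{-nE+o(n)}\prod_{i=1}^ke^{n\beta_0^*A(\xi_i)} .
\]
This uses Proposition~\ref{prop:A}(b), the definition \eqref{eq:crit}, and the subadditivity of the concave function $A$. The term $o(n)$ does not depend on $k$ or $\xi$.

Now apply \eqref{eq:onU} to each factor and integrate. The first observation is integrated against $K$ and contributes at most $Cde^{-2\kappa n}$ by \eqref{eq:K}. Every other observation in $U$ contributes at most $Ce^{-2\kappa n}$ by \eqref{eq:mom}. Summing over their positions bounds the middle term of \eqref{eq:spike} by
\[
n\,e^{-nE+o(n)}\,Cde^{-2\kappa n}\,(1+Ce^{-2\kappa n})^{n-1}.
\]
Together with \eqref{eq:tilt}, this proves \eqref{eq:spike}.

\emph{Step 4: The contribution of $G''$.}
Put
\[
\zeta=\frac{e^{uX}(G''-G_0)}{\rho_n(u)},\qquad m=\zeta[\Omega],\qquad\nu=\zeta-mQ,\qquad Q'=\frac{Q+\zeta}{1+m}=Q+\frac\nu{1+m}.
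\]
Here $Q'$ is a probability measure and $\nu[\Omega]=0$. Since $(1+|x|)^3e^{ux}\le C(1+e^{vx})$, inequality \eqref{eq:norm} gives $|m|+\|\nu\|\le C\sqrt d$. By \eqref{eq:tilt} and $T_1\to0$,
\begin{equation}\label{eq:r}
r:=\frac{(G'')^n[\delta]}{P_F}=(1+m)^n\frac{(Q')^n[W]}Z,\qquad
\ell-m=\frac{(\nu\otimes Q^{n-1})[W]}Z=o\big(\sqrt{d/n}\big).
\end{equation}
Suppose that \eqref{eq:goal} fails for infinitely many $n$, and choose a violating $G'$ for each. Along a subsequence, one of three cases occurs.

\emph{Case 1: $d\ge c$.} By \eqref{eq:ell} and \eqref{eq:r}, $m\le-c$. As $W\le1$, it follows that $r\le C\sqrt n\,e^{-cn}\to0$.

\emph{Case 2: $d\to0$ and $nd\ge c$.} Here $nm\le-nd/b_0+o(\sqrt{nd})\le-c$. Also $\|Q'-Q\|\to0$, so the first assertion of Lemma~\ref{lem:llt} gives $\limsup(Q')^n[W]/Z\le1$. Hence $\limsup r<1$.

\emph{Case 3: $nd\to0$.} By Taylor's formula there is a measure $P_n$ on the segment from $Q$ to $Q'$ such that
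\[
\frac{(Q')^n[W]}Z=1+\frac{n(\ell-m)}{1+m}+\frac{n(n-1)}{2(1+m)^2}\cdot\frac{(\nu^2\otimes P_n^{n-2})[W]}Z .
\]
Since $\sqrt n\|P_n-Q\|\to0$, Lemma~\ref{lem:llt} applies to $P_n$, and $\limsup T_2\le0$ bounds the last term from above by $o(nd)$. Therefore
\[
\log r\le nm+\frac{n(\ell-m)}{1+m}+o(nd)=n\ell+o(nd)\le-\frac{nd}{b_0}+o(nd).
\]

In each case $r\le1-c\min\{1,nd\}$ eventually. Since $d\le C\min\{1,nd\}$, inequality \eqref{eq:spike} gives
\[
\frac{(G')^n[\delta]}{P_F}\le1-c\min\{1,nd\}+de^{-\kappa n}<1
\]
for large $n$ in the subsequence. This contradiction proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{rem}
The pair in Theorem~\ref{thm:yes} may depend on $n$ and on the priors. The theorem is thus consistent with the absence of a pair that is least favorable for all sample sizes and thresholds \cite{gz,gul2}.
\end{rem}

\subsection{A Tail Index Below the Critical Value}
\begin{thm}\label{thm:no}
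Assume (R1), and let $\beta_j<\beta_j^*$ for some $j$. Then there is $c>0$ such that, for infinitely many $n$, every LRT $\delta'$ of every hardest pair satisfies
\begin{equation}\label{eq:bad}
\sup_{(G_0',G_1')\in\cG_0\times\cG_1}P_E(\delta',G_0',G_1')\ge e^{cn}R_n .
\end{equation}
For these $n$ one has $R_n>B_n$, and no saddle point exists. If $\bar\beta_j<\beta_j^*$, the same holds for all large $n$.
\end{thm}
\begin{IEEEproof}
Let $j=0$ and fix $\beta\in(\beta_0,\beta_0^*)$, with $\beta>\bar\beta_0$ in the second case. The set
\[
\mathcal Z=\{z\ge1:F_0[L>z]\ge\exp(-z^\beta)\}
\]
is unbounded, and in the second case it contains a half-line. By \eqref{eq:crit} there are $\xi'>0$ and $G\in\cG_0$ with $a_G(\xi')>\beta A(\xi')$. By continuity, choose $\xi>\xi'$ and $a>A(\xi)$ with $a_G(\xi')>\beta a$.

Consider those $n$ for which $[e^{na},e^{(n+1)a}]$ contains a point $z\in\mathcal Z$. There are infinitely many, and in the second case all large $n$ qualify. By Proposition~\ref{prop:growth}(b) and (d), on $\{X\le\xi n\}$ one has
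\[
L\le\xi n+b_0e^{nA(\xi)+o(n)}+C<z .
\]
Thus $L>z$ implies $X>\xi n$. Put $p=\epsilon_0/(nz^\beta)$ and
\[
G'=\Big(1-\frac1n\Big)G+\Big(\frac1n-p\Big)F_0+p\,F_0[\,\cdot\mid L>z].
\]
By convexity, $\KL(G',F_0)\le(1-1/n)\epsilon_0+pz^\beta=\epsilon_0$, so $G'\in\cG_0$. Let one observation come from the last component and all the others from $G$. By \eqref{eq:ld},
\[
(G')^n[S_n>0]\ge p\Big(1-\frac1n\Big)^{n-1}G^{n-1}[S_{n-1}>-\xi n]\ge\rho^n\,e^{n(a_G(\xi')-\beta a)-o(n)}.
\]
Every LRT equals one almost everywhere on $\{S_n>0\}$, and $R_n\le\rho^n$. This gives \eqref{eq:bad} with $c=(a_G(\xi')-\beta a)/2$. Neither $c$ nor the set of sample sizes depends on the sequence of hardest pairs, which was arbitrary. Hence \eqref{eq:bad} eventually holds for all hardest pairs at once.

Finally, if $R_n=B_n$, a minimax test would be an LRT of a hardest pair, contrary to \eqref{eq:bad}.
\end{IEEEproof}

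\begin{rem}
The proofs explain \eqref{eq:crit}. The test assigns weight $\xi n$ to an observation when $L$ is about $e^{nA(\xi)}$. If the tail index is $\beta$, a member of $\cG_0$ can produce such an observation with probability about $e^{-n\beta A(\xi)}$. Once it occurs, a suitable distribution of the other observations raises the false alarm probability by the factor $e^{nA^*(\xi)}$. This is profitable when $A^*(\xi)>\beta A(\xi)$.
\end{rem}

\section{Examples}\label{sec:ex}
Often the critical values need not be computed.

\begin{cor}
\begin{enumerate}
\item[(a)] If $L$ is bounded and (R1) or (R2) holds, an exactly minimax robust LRT exists for all large $n$.
\item[(b)] If (R1) holds and $\beta_0,\beta_1>1$, the same is true for all sufficiently small radii.
\item[(c)] If (R1) holds and $\int f_1^pf_0^{1-p}d\mu=\infty$ for some real $p$, there is no saddle point for infinitely many $n$, whatever the radii.
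\end{enumerate}
\end{cor}
\begin{IEEEproof}
In (a) both indices are infinite. In (c) one of them equals one, since otherwise $L$ would have all exponential moments under both nominal distributions. Now combine Proposition~\ref{prop:A}(c) and (d) with Theorems~\ref{thm:yes} and~\ref{thm:no}.
\end{IEEEproof}

Table~\ref{tab} lists the three nominal pairs $d_1,d_2,d_3$ of \cite{gul} and some location models. All satisfy (R1). For $d_1$, $L=2y$, and both relevant tail probabilities are $\exp(-(1+o(1))z^2/8)$. For $d_2$, $L\sim3y^2/8$ as $|y|\to\infty$, so $F_0[L>z]=\exp(-(1+o(1))4z/3)$. For $d_3$, the likelihood ratio has double zeros, so $F_1[L<-z]$ is of order $e^{-3z/2}$. In the last row $L$ is bounded.

\begin{table}[ht]
\caption{Existence of a saddle point for large $n$ (disjoint classes)}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Nominal distributions & Tail indices & Saddle point\\ \hline\hline
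$d_1$: $\mathcal N(-1,1)$ and $\mathcal N(1,1)$ & $\beta_0=\beta_1=2$ & yes, for small radii\\ \hline
$d_2$: $\mathcal N(-1,1)$ and $\mathcal N(1,4)$ & $\bar\beta_0=1$ & no, for all radii\\ \hline
$d_3$: Laplace $f_0$ and $f_1=(1+\sin2\pi y)f_0$ & $\bar\beta_1=1$ & no, for all radii\\ \hline
Shift in Laplace, logistic or Student noise & $\beta_0=\beta_1=\infty$ & yes, for all radii\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
When the tail indices exceed their critical values, the asymptotic solution of \cite{gul} is the limit of unique LFDs that solve the finite-sample minimax problem exactly. When one index is below its critical value, the saddle point fails for infinitely many sample sizes. The asymptotic test is then exponentially better than the test of the hardest finite-sample pair.

The boundary case $\beta_j=\beta_j^*$ is not decided, and the proof gives no explicit value of $n_0$. Lattice log-likelihood ratios, the Neyman--Pearson formulation and $\alpha$-divergence neighborhoods have not been treated.

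\appendices
\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}
For $u\in(0,1)$, $D_u$ is concave and $L^1$-continuous, so its maximum $\Theta(u)$ over $\cG_0\times\cG_1$ is attained. Disjointness gives $\Theta(u)<1$. The function $\Theta$ is convex, and $\Theta(u)\ge D_u(F_0,F_1)\to1$ at both endpoints. Let $\hat u$ minimize $\Theta$, put $\rho=\Theta(\hat u)$, and let $(\hat G_0,\hat G_1)$ attain this value.

By \cite[Sec.~8.3]{lue}, this pair maximizes $D_{\hat u}-\sum_j\lambda_j\KL(G_j,F_j)$ over pairs of finite divergence, for some $\lambda_j\ge0$. If $\lambda_0=0$, then $\hat G_0$ maximizes $D_{\hat u}(\cdot,\hat G_1)$ over an $L^1$-dense set of densities, which forces $\rho=1$. Hence $\lambda_0>0$, likewise $\lambda_1>0$, and both constraints are active.

Along $(1-s)\hat G_0+sF_0$, the affinity is at least $(1-s)\rho$, and the divergence is at most $\epsilon_0+F_0[\hat g_0=0]\,s\log s$. Maximality therefore forces $\hat g_0>0$, and likewise $\hat g_1>0$. Differentiating along $(1+sw)\hat g_0$, with $w$ bounded and $\hat G_0[w]=0$, shows that $(1-\hat u)e^{\hat u\hat X}-\lambda_0\log(\hat g_0/f_0)$ is constant. With the active constraint, and the same argument for $j=1$, this gives \eqref{eq:asym}.

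The inequality of arithmetic and geometric means yields $D_{\hat u}(G_0,G_1)/\rho\le(1-\hat u)G_0[\hat H_0]+\hat uG_1[\hat H_1]$. Together with \eqref{eq:pyth}, this proves \eqref{eq:stab}.

Finally, let the pair $G^{(u)}$ attain $\Theta(u)$. Affinities are convex in $u$ with values in $[0,1]$, hence uniformly Lipschitz near $\hat u$. So $D_{\hat u}(G^{(u)})\to\rho$ as $u\to\hat u$, and \eqref{eq:stab} gives $G^{(u)}\to(\hat G_0,\hat G_1)$ in $L^1$. For $\hat u<u<t<1$, convexity and $D_u(G^{(u)})\ge\rho\ge D_{\hat u}(G^{(u)})$ imply $D_t(G^{(u)})\ge\rho$. Letting $u\downarrow\hat u$ gives $D_t(\hat G_0,\hat G_1)\ge\rho$. The case $t<\hat u$ is symmetric.

\section{Proof of Proposition~\ref{prop:A}}\label{app:A}
(a) The function $A$ is an infimum of nondecreasing affine functions. The choices $\theta=0$ and $\theta=\hat u$ give the upper bound on $A^*$. The function $\Lambda$ is strictly convex with minimum $-E$ at $\hat u$. Hence the minimizer $\theta(\xi)$ defining $A(\xi)$ lies in $[0,\hat u]$ and tends to $\hat u$ as $\xi\to0$. The remaining claims follow from $\theta(\xi)\xi\le A(\xi)\le\hat u\xi$.

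(b) Only $A^*$ needs an argument. The function $m_G(\theta)=G[e^{\theta(\hat X+\xi)}]$ is convex, and it is finite on $[0,\hat u]$. If its left derivative at $\hat u$ is nonnegative, the restriction has no effect. Otherwise the restricted infimum is $m_G(\hat u)$. The derivative is positive for $\hat G_0$, so it vanishes for some mixture $\tilde G$ of $G$ and $\hat G_0$. Then $\inf_{\theta\ge0}m_{\tilde G}=m_{\tilde G}(\hat u)\ge m_G(\hat u)$, because $G[\hat H_0]\le1$.

(c) Concavity and (a) give $\beta_0^*\le E/A(E/\hat u)<\infty$. For the lower bound, let $\theta_0=\hat u/2$ and $\xi=-\Lambda'(\theta_0)>0$. By \eqref{eq:asym}, $L$ is a strictly increasing function of $\hat X$. Under (R1) or (R2), the distribution of $\hat X$ is therefore not supported on two points. So $1$, $e^{\theta_0\hat X}$ and $e^{\hat u\hat X}$ are linearly independent, and there is a bounded $w$ with
\[
\hat G_0[w]=0,\qquad\hat G_0[we^{\hat u\hat X}]<0<\hat G_0[we^{\theta_0\hat X}].
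\]
For $G=(1+sw)\hat G_0$ and small $s>0$, one has $\KL(G,F_0)=\epsilon_0+s\hat b_0\hat G_0[w\hat H_0]+O(s^2)<\epsilon_0$. The function $(m_G-m_{\hat G_0})/s$ does not depend on $s$, is bounded on $[0,\hat u]$, and is positive near $\theta_0$, the unique minimizer of $m_{\hat G_0}$. For small $s$ the minimum over $[0,\hat u]$ thus increases strictly. By (b), $A^*(\xi)>A(\xi)$.

(d) Let $u^\circ,E^\circ,A^\circ$ be defined like $\hat u,E,A$, with $(F_0,F_1)$ in place of $(\hat G_0,\hat G_1)$. As the radii vanish, all members of $\cG_j$ tend uniformly to $F_j$ in total variation. Hence $\hat X\to L$ in measure. The convex functions $\Lambda$ converge to their continuous nominal counterpart, uniformly on $[0,1]$. So $\hat u\to u^\circ$, $E\to E^\circ$, and $A\to A^\circ$ uniformly.

Fix $\xi_0>0$. For $\xi\ge\xi_0$, the minimizer defining $A^\circ(\xi)$ lies in an interval $[0,\theta^\circ]$ with $\theta^\circ<u^\circ$. The bound $G[e^{\hat u\hat X}]\le1$ provides uniform integrability, so $G[e^{\theta\hat X}]\le F_0[e^{\theta L}]+o(1)$ uniformly in $G\in\cG_0$ and $\theta\in[0,\theta^\circ]$. Thus $A^*/A\le1+o(1)$ on $[\xi_0,\infty)$. On $(0,\xi_0]$, concavity gives $A^*/A\le\hat u\xi_0/A(\xi_0)\to u^\circ\xi_0/A^\circ(\xi_0)$. The last ratio tends to one as $\xi_0\to0$.

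\section{Proof of Lemma~\ref{lem:llt}}\label{app:llt}
Let $\chi(\omega)=P_n[e^{i\omega X}]$ and $\Delta(\omega)=\nu_n[e^{i\omega X}]$. The variance of $X$ under $P_n$ tends to $\sigma^2>0$, and the third moments are bounded. Hence $|\chi(\omega)|\le e^{-\sigma^2\omega^2/4}$ on a fixed interval $|\omega|\le\omega_0$, and $|\chi(t/\sqrt n)|^n\to e^{-\sigma^2t^2/2}$. If $\sqrt nP_n[X]\to0$, this limit holds without the modulus. Also,
\[
|\Delta(\omega)|\le\min\{1,|\omega|\},\qquad\Delta(\omega)=i\omega\,\nu_n[X]+O(\omega^2).
\]

\subsection{Proof under (R1)}
The first claim is that
\begin{equation}\label{eq:C}
\limsup_{n\to\infty}\ \sup_{|\omega|\ge\omega_0}|\chi(\omega)|<1 .
\end{equation}
By convergence in total variation, $P_n$ may be replaced by $P$ here. By \eqref{eq:asym}, $L$ is a smooth function of $\hat X$ with derivative at least one. So $\hat X=\hat\Phi(L)$, where $\hat\Phi$ is smooth and $\hat\Phi'>0$. The functions $\Phi_n$ are $1$-Lipschitz and converge to $\hat\Phi$ in measure under the law of $L$, hence at every point of its support.

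The law of $L$ under $P$ dominates $c_0$ times Lebesgue measure on a set $\Gamma$ of positive measure, for some $c_0>0$. By Lebesgue's density theorem, there is an interval $I$ with endpoints in the support over which the increment of $\hat\Phi$ exceeds $|I\setminus\Gamma|$. Since $\Phi_n'\le1$, it follows that $\int_{I\cap\Gamma}\Phi_n'\ge m_0>0$ for large $n$.

Consider the image under $\Phi_n$ of the measure $\Phi_n'\one_{I\cap\Gamma}\,dz$. It has density at most one and mass at least $m_0$, and it is carried by an interval of length $|I|$. The law of $X$ under $P$ dominates $c_0$ times this image. Choose $\kappa_0>0$ so small that, for all $|\omega|\ge\omega_0$ and all phases $\vartheta$, the set $\{x:\cos(\omega x-\vartheta)>1-\kappa_0\}$ meets every interval of length $|I|$ in measure at most $m_0/2$. Then $|P[e^{i\omega X}]|\le1-c_0\kappa_0m_0/2$, which proves \eqref{eq:C}.

Let $\phi$ be the convolution of $e^{-\theta_ns}\one\{s>0\}$ with the uniform density on $[-n^{-3},n^{-3}]$. Then
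\[
|W-\phi(S_n)|\le Cn^{-3}+\one\{|S_n|\le n^{-3}\}.
\]
Esseen's concentration inequality \cite{esseen} and \eqref{eq:C} give
\[
\sup_xP_n^{n-2}[\,|S_{n-2}-x|\le n^{-3}]\le Cn^{-3}\int_{|\omega|\le n^3}|\chi|^{n-2}d\omega=O(n^{-3}).
\]
So replacing $W$ by $\phi(S_n)$ changes each $T_k$ by $o(1)$. The Fourier transform of $\phi$ is
\[
\tilde\phi(\omega)=\frac1{\theta_n+i\omega}\cdot\frac{\sin(\omega n^{-3})}{\omega n^{-3}},
\]
and $\int|\tilde\phi|=O(\log n)$. Fourier inversion gives
\begin{equation}\label{eq:inv}
T_k=\frac{n^{(k+1)/2}}{2\pi}\int\tilde\phi(\omega)\Delta(\omega)^k\chi(\omega)^{n-k}d\omega+o(1).
\end{equation}
By \eqref{eq:C}, the range $|\omega|>\omega_0$ is negligible. On the rest, substitute $\omega=t/\sqrt n$ and use dominated convergence. Taking moduli yields $\limsup T_0\le\tau$. If $\sqrt nP_n[X]\to0$, then
\[
T_k=\frac1{2\pi\theta}\int(it\,\nu_n[X])^ke^{-\sigma^2t^2/2}dt+o(1).
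\]
For $k=0,1,2$, the main term equals $\tau$, $0$ and $-\tau\,\nu_n[X]^2/\sigma^2$, respectively.

\subsection{Proof under (R2)}
Now $X\to\hat X$ pointwise, so \eqref{eq:C} holds on every bounded range of $\omega$. A one-sided decaying exponential has continuous integrable majorants and minorants with compactly supported Fourier transforms and arbitrarily small $L^1$ error \cite{gv}. Take a majorant for a rate slightly below $\theta$ and a minorant for a rate slightly above it. Given $\varepsilon>0$, their half sum $\phi$ and half difference $\psi$ can be chosen so that, for large $n$,
\[
|W-\phi(S_n)|\le\psi(S_n),\qquad\int\psi\le\varepsilon,\qquad\Big|\int\phi-\frac1\theta\Big|\le\varepsilon .
\]
Write $T_k(\phi)$ and $T_k(\psi)$ for $T_k$ with $W$ replaced by $\phi(S_n)$ and $\psi(S_n)$. The computation following \eqref{eq:inv} applies to them, with $1/\theta$ replaced by $\int\phi$ and $\int\psi$.

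The density $w=d\nu_n/dP_n$ is uniformly bounded. Put $\Sigma=\sum_iw(Y_i)$. For any symmetric function $J$,
\[
n(\nu_n\otimes P_n^{n-1})[J]=P_n^n[J\Sigma],\qquad
n(n-1)(\nu_n^2\otimes P_n^{n-2})[J]=P_n^n\Big[J\Big(\Sigma^2-\sum_iw(Y_i)^2\Big)\Big].
\]
Applying these identities to $J=W-\phi(S_n)$ and then to $J=\psi(S_n)$ gives, for $k=0,1,2$,
\[
|T_k-T_k(\phi)|\le C\sqrt n\,P_n^n[\psi(S_n)(1+\Sigma^2/n)]\le C\big(T_0(\psi)+|T_2(\psi)|\big)\le C\varepsilon+o(1),
\]
where $C$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ proves the assertions.

Neither proof is affected by omitting one observation or by a bounded shift of $X$, since a shift leaves $|\chi|$ and the variance unchanged.

\end{document}
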